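\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\F}{\mathbf{F}\,}

\title{A Short Proof that Divergence is Undecidable\\ for Polynomial Probabilistic Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence is a property of infinite Markov chains under which reachability probabilities can be approximated.
Finkel, Haddad and Ye proved that it is undecidable for probabilistic Petri nets with polynomial weights and an
upward closed target set. We give a short, self-contained proof of this theorem, directly from the halting problem
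of two-counter machines. Our net is the usual weak simulation of the machine, together with one place $z$ that counts
the steps and a restart transition for each non-halting instruction. Every weight is $1$ or $z^2+1$, and the analysis rests on the
positivity of a single infinite product.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\noindent
{\bf Probabilistic models.}
Once weights are attached to its transitions, a Petri net generates a Markov chain, which is usually infinite.
Generic algorithms that approximate reachability probabilities in such chains need an additional hypothesis.
The best known is \emph{decisiveness}, due to Abdulla, Ben Henda and Mayr~\cite{ABM07}
(see~\cite{BBH24,FFY26} for recent developments).
Finkel, Haddad and Ye~\cite{FHY-div} proposed another one, \emph{divergence}: all states but finitely many
are unlikely to be reached or unlikely to lead to the target.
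Their main undecidability result~\cite[Section~4]{FHY-div} is that no algorithm checks divergence of a probabilistic
Petri net (pPN) w.r.t.\ an upward closed set when the weights are polynomials in the marking.

\smallskip\noindent
{\bf The previous proof.}
The only proof we know is the original one, which adapts a construction of the same authors for
decisiveness~\cite{FHY-dec}. It simulates a two-counter machine again and again. A Petri net may cheat on
a zero test, and the construction is designed to punish cheating: a wrong test opens a gadget that removes tokens
from a place counting the completed simulations. The net also has an initialization stage, complementary places
that bound the counters, and exit transitions, and its weights have degree up to four. The analysis bounds the number of
completed simulations by three successive random walks, applies the gambler's ruin formula, and builds an explicit
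witness of divergence from the result.

\smallskip\noindent
{\bf Our contributions.}
We prove the same theorem without detecting or punishing any cheat.
\begin{itemize}
\item We observe that if one place counts the firings, then divergence w.r.t.\ the markings where this place is
nonempty is just almost sure termination (Lemma~\ref{lem:clock}). So no rate of convergence has to be estimated.
\item We let the simulation restart at random, which wipes out the effect of earlier cheats (Theorem~\ref{thm:main}).
If the machine halts, the net has from \emph{every} reachable marking a fixed chance to restart and run to the end.
If it does not halt, the net has a positive chance never to cheat, and then it runs forever.
\end{itemize}
Apart from elementary probability, we use only the undecidability of the halting problem.
The weights have degree at most two and depend on a single place.

\smallskip\noindent
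{\bf Related work.}
Several ingredients are borrowed. From~\cite{FHY-dec,FHY-div} we keep the two instructions that empty the counters,
the jump back to them (made there after the halting instruction), and the use of polynomial weights to give an infinite correct
simulation a positive probability. Making the errors of zero tests summable by means of a growing number of tokens goes back to
work on stochastic chemical reaction networks by Soloveichik, Cook, Winfree and Bruck~\cite{SCWB08}.
In that setting, Zavattaro and Cardelli~\cite{ZC08} proved probabilistic termination problems undecidable, and
Cummings, Doty and Soloveichik~\cite{CDS16} designed a simulation that recovers from its errors.
The passage from a uniform lower bound to probability one is the standard argument for globally coarse chains~\cite{ABM07}.
What we add is the link between divergence and termination, and a particularly small net that exploits it.

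\smallskip\noindent
{\bf Organisation.}
Section~\ref{sec:divergence} gives the definition of divergence, Section~\ref{sec:pPN} contains the whole proof, and
Section~\ref{sec:conclusion} concludes.

\section{Divergence of Markov chains}
\label{sec:divergence}

\noindent
{\bf Notations.}
Let $\mathcal M$ be a Markov chain on a countable set $S$. We write $\prob_s$ for the law of the random path
started in $s$, and $Post^*(s)$ for the set of states reachable from $s$. For $A\subseteq S$, $\F A$ is the event that
some state of the path, possibly the first one, lies in $A$.

\begin{definition}[{\cite[Definition~2.6]{FHY-div}}]
\label{def:div}
Let $s_0\in S$ and $A\subseteq S$. The chain $\mathcal M$ is \emph{divergent} w.r.t.\ $s_0$ and $A$ when some
computable functions $f_0,f_1:S\to\real_{\geq 0}$, called \emph{witnesses}, satisfy the following for all $0<\theta<1$ and all $s\in S$:
\begin{itemize}
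\item[(D1)] $\prob_{s_0}\big(\F\{s'\mid f_0(s')\leq\theta\}\big)\leq\theta$;
\item[(D2)] $\prob_s(\F A)\leq f_1(s)$;
\item[(D3)] only finitely many $s'\in Post^*(s_0)$ have both $f_0(s')\geq\theta$ and $f_1(s')\geq\theta$.
\end{itemize}
\end{definition}

\section{Divergence of probabilistic Petri nets}
\label{sec:pPN}

\subsection{Nets with a clock}

\begin{definition}
A \emph{pPN} $\mathcal N$ consists of a finite set $P$ of places, a finite set $T$ of transitions, an initial marking
$\m_0\in\nat^P$ and a computable weight function $W:T\times\nat^P\to\rat_{>0}$.
A transition is a rule $\mathbf u\to\mathbf v$ with $\mathbf u,\mathbf v\in\nat^P$. It is \emph{enabled} in the marking
$\m$ if $\m\geq\mathbf u$, and \emph{firing} it yields $\m-\mathbf u+\mathbf v$.
The net is \emph{polynomial} if each $W(t,\cdot)$ is a polynomial with coefficients in $\nat$ and a positive constant term.
\end{definition}

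We write vectors of $\nat^P$ as formal sums of places.
The Markov chain of $\mathcal N$ has the reachable markings as states. In $\m$, it fires an enabled transition $t$ chosen
with probability proportional to $W(t,\m)$. A marking that enables no transition is \emph{dead} and is absorbing.
The \emph{divergence problem} asks whether this chain is divergent w.r.t.\ $\m_0$ and a given set $A$.
An upward closed set $A$ is given by its minimal elements.

Let $\tau\in\nat\cup\{\infty\}$ be the number of firings in the random run from $\m_0$, and write $\prob$ for $\prob_{\m_0}$.
We say that $\mathcal N$ \emph{terminates almost surely} if $\prob(\tau=\infty)=0$.
A place $z$ is a \emph{clock} if $\m_0(z)=0$ and every firing increases its marking by exactly one.

\begin{lemma}
\label{lem:clock}
A pPN with a clock $z$ is divergent w.r.t.\ $\m_0$ and $A=\{\m\mid \m(z)\geq 1\}$ if and only if it terminates almost surely.
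\end{lemma}

\begin{proof}
After $k$ firings the clock holds $k$ tokens. Hence each clock value occurs in finitely many reachable markings,
and a run with $\tau=\infty$ visits infinitely many distinct markings of $A$.

\smallskip\noindent
$\bullet$ Suppose that the net terminates almost surely. Then $u_k=\prob(\tau\geq k)$ is non-increasing and tends to $0$.
It is a rational number, computed by enumerating the firing sequences of length $k$. Put
\[
f_0(\m)=u_{\m(z)}\qquad\text{and}\qquad f_1=1 .
\]
Condition (D2) is trivial, and (D3) holds because $u_k\geq\theta$ for finitely many $k$ only.
For (D1), let $k$ be least with $u_k\leq\theta$. Then $f_0(\m)\leq\theta$ means $\m(z)\geq k$, and such a marking is
reached with probability $u_k\leq\theta$.

\smallskip\noindent
$\bullet$ Suppose that $f_0,f_1$ are witnesses, and let $0<\theta<1$. By (D2), $f_1\geq 1$ on $A$. So by (D3), every run with
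$\tau=\infty$ visits a marking where $f_0<\theta$. By (D1), $\prob(\tau=\infty)\leq\theta$, and $\theta$ is arbitrary.
\end{proof}

\subsection{Undecidability}

A \emph{two-counter machine} has counters $c_1,c_2$ and instructions $0,\ldots,n$. Instruction $n$ is $\mathbf{halt}$, and each other
instruction is an incrementation or a test, as in the left column of Table~\ref{tab:net}.
It is undecidable whether such a machine halts when started at instruction $0$ with both counters equal to zero~\cite{Minsky67}.

\begin{theorem}
\label{thm:main}
The divergence problem is undecidable for polynomial pPNs and upward closed target sets. This already holds when, for one place $z$,
every weight is $1$ or $\m(z)^2+1$ and the target is $\{\m\mid\m(z)\geq1\}$.
\end{theorem}

\begin{proof}
Given a two-counter machine, shift its labels by two and put in front of it the instructions
\[
\begin{array}{l}
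0:\ \mathbf{if}\ c_1>0\ \mathbf{then}\ c_1\leftarrow c_1-1;\ \mathbf{goto}\ 0\ \mathbf{else\ goto}\ 1,\\
1:\ \mathbf{if}\ c_2>0\ \mathbf{then}\ c_2\leftarrow c_2-1;\ \mathbf{goto}\ 1\ \mathbf{else\ goto}\ 2.
\end{array}
\]
Call $\mathcal C$ the resulting machine. Started at instruction $0$, it first empties its counters. So \emph{whether it halts does not
depend on their initial values}, and if it halts, neither does the number $L$ of its steps that are not decrementations.

\smallskip\noindent
{\bf The net.}
The places of $\mathcal N$ are $p_0,\ldots,p_n,c_1,c_2,z$, the initial marking is $p_0$, and the transitions are those of
Table~\ref{tab:net}. Since $z$ is a clock, by Lemma~\ref{lem:clock} it suffices to show that
$\mathcal N$ terminates almost surely if and only if $\mathcal C$ halts.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Instruction $i$ & \multicolumn{2}{l}{Transition} & Weight\\
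\midrule
$c_j\leftarrow c_j+1$; $\mathbf{goto}\ i'$
 & $inc_i$ & $p_i\to p_{i'}+c_j+z$ & $1$\\
\addlinespace
$\mathbf{if}\ c_j>0\ \mathbf{then}\ c_j\leftarrow c_j-1$; $\mathbf{goto}\ i'$
 & $dec_i$ & $p_i+c_j\to p_{i'}+z$ & $\m(z)^2+1$\\
\quad $\mathbf{else\ goto}\ i''$
 & $zero_i$ & $p_i\to p_{i''}+z$ & $1$\\
\addlinespace
in addition, for every $i<n$
 & $restart_i$ & $p_i\to p_0+z$ & $1$\\
\bottomrule
\end{tabular}
\caption{The net $\mathcal N$.}
\label{tab:net}
\end{table}

A reachable marking has exactly one token in the places $p_i$, so it consists of a configuration of $\mathcal C$ and a clock value $k$.
It is dead exactly when $i=n$. For $i<n$, call \emph{correct} the transition that performs the next step of $\mathcal C$. There are two cases.
\begin{itemize}
\item[(a)] $dec_i$ is enabled. It is then the correct transition, it competes with $zero_i$ and $restart_i$, and it fires with probability
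$a_k=\frac{k^2+1}{k^2+3}$. Firing one of its two competitors is called a \emph{fault}.
\item[(b)] Otherwise the only enabled transitions are the correct one and $restart_i$. Each fires with probability $\frac12$,
and neither is a fault.
\end{itemize}
Since $0<a_k<1$ and $\sum_k(1-a_k)<\infty$, the product $\gamma=\prod_{k\geq0}a_k$ is positive.

\smallskip\noindent
$\bullet$ {\bf $\mathcal C$ does not halt.}
Whatever the past, the step taken at time $k$ is not a fault with probability at least $a_k$. So with probability at least $\gamma$
the run has no fault. Such a run uses only correct transitions and restarts, hence it is made of pieces of executions of $\mathcal C$,
each begun at instruction $0$. None of them reaches instruction $n$. Thus $\prob(\tau=\infty)\geq\gamma>0$.

\smallskip\noindent
$\bullet$ {\bf $\mathcal C$ halts.}
From any reachable marking, consider the following firing sequence. First fire decrementations as long as one is enabled;
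this stops, as each of them removes a token from $c_1$ or $c_2$. If $p_n$ is not marked at this point, we are in case~(b):
restart, and then fire correct transitions until $p_n$ is marked.
At most $L+1$ steps of this sequence fall under case~(b). All the others are decrementations, taken at distinct clock values.
So from every reachable marking, a dead marking is reached with probability at least $\delta=2^{-(L+1)}\gamma$.
The Markov property at time $k$ gives
\[
\prob(k\leq\tau<\infty)\ \geq\ \delta\,\prob(\tau\geq k)\ \geq\ \delta\,\prob(\tau=\infty).
\]
The left-hand side tends to $0$ as $k\to\infty$. Thus $\prob(\tau=\infty)=0$.
\end{proof}

\noindent
{\bf Observation.}
The same net also handles the target $A_0=\{\m\mid\m(p_0)\geq1\}$ chosen in~\cite{FHY-div}.
If $\mathcal C$ halts, the witnesses of Lemma~\ref{lem:clock} work for every target, because $f_1=1$.
Suppose that $\mathcal C$ does not halt and that $f_0,f_1$ are witnesses for $A_0$. From any marking of a fault-free run, firing
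decrementations as long as possible and then restarting leads to $A_0$ with probability at least $\gamma/2$.
So $f_1\geq\gamma/2$ along the run, and by (D3) the run visits a marking where $f_0<\gamma/2$.
Now (D1) gives $\gamma\leq\gamma/2$, a contradiction.

\section{Conclusion and perspectives}
\label{sec:conclusion}

For polynomial pPNs and upward closed targets, the undecidability of divergence follows from two small additions to the weak simulation of
a counter machine. The clock turns divergence into almost sure termination and makes faults rare, and the restarts make the remaining faults harmless.
The dependence of the weights on the marking is used only to obtain $\gamma>0$. With constant weights this product vanishes,
so the present argument does not address that case.

\end{document}
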